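# When Is the Satisfaction–Productivity Trade-Off Avoidable? Monotone Games and Yardstick Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Cournot content creation model of Yao et al. (2024), a softmax recommender gains content volume at the expense of user satisfaction. We ask whether every recommender must do so. Suppose that no creator is the favorite of more than an $\varepsilon/4$ share of the users. We construct a recommender that uses no information about costs and loses at most $\varepsilon$ satisfaction per user, whatever the creators do. For all smooth convex costs it has a unique pure equilibrium, and its best responses contract. When creators share a linear cost, it elicits at least a $(1-\varepsilon)^4/2$ share of the largest volume that any recommender can elicit. A variant, for which we do not prove uniqueness, elicits a $1-O(\varepsilon)$ share in every pure equilibrium. In contrast, if each user prefers her favorite by a fixed margin, every recommender that has the same satisfaction guarantee and induces a smooth monotone game elicits only an $O(\varepsilon\log(1/\varepsilon))$ share. This order is tight. For arbitrary relevance matrices and known convex costs, we determine the best volume compatible with such a guarantee up to an absolute constant.

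## 1 Introduction

Traffic on a user-generated content platform has two jobs. It brings users the content they like, and it is the reward for which creators work. A recommender that always shows each user her favorite creator does the first job perfectly, but gives nobody a reason to produce more.

Yao et al. (2024) formalized this tension in the Cournot Content Creation Competition ($C^4$). Creators choose production volumes, and traffic follows a volume-weighted softmax of relevance. They show that the game is monotone, which gives a unique and learnable pure Nash equilibrium (PNE). For a single user, they show that sharper matching raises satisfaction and eventually lowers volume. They regard this trade-off as fundamental and tune the softmax temperatures to balance it. It remains open whether the trade-off comes from the market or from the recommender.

We answer this question with two parameters of the market. Fix a budget $R$ for lost satisfaction. Let $\kappa$ be the most traffic that can be moved away from users' favorites within this budget, and let $\kappa_i$ be the most that can be moved away from creator $i$ alone. The ratio $N=\sum_i\kappa_i/\kappa$ counts how many times the budget can be reused as a threat. For unit linear costs, the largest equilibrium volume is as follows.

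| Recommenders | Largest volume | Lower bound holds for |
|---|---|---|
| Softmax, any temperatures | at most $2\kappa$ | (upper bound only) |
| Smooth monotone game | $\Theta(\kappa\,(1+\log N))$ | preference gaps bounded below |
| Best responses contract at rate $\gamma$ | $\Theta(\kappa\min\{N,1/(1-\gamma)\})$ | preference gaps bounded below |
| Unrestricted | $\Theta(\kappa N)$ | every relevance matrix |

The first row imposes the budget at equilibrium. The other rows impose it at every production profile.

With a single user, $N=1$, and all four bounds have the same order. With $m$ users spread over many small audiences, $\kappa N=m$ even when $R$ is a small fraction of $m$. In such markets the trade-off can be avoided, but, when users have clear favorites, only by giving up monotonicity.

The paper makes three contributions. (a) **In design**, we give a *yardstick recommender* that keeps satisfaction high at every profile and elicits high volume at a unique, learnable PNE (Theorems 1 and 2). (b) **In explanation**, we show that monotonicity alone forces the trade-off up to a logarithm, whatever the functional form of the recommender, and that the logarithm is necessary (Theorems 3 and 4). (c) **In optimization**, we give a concave program whose value is within a constant factor of the best volume under this budget, for every instance with known convex costs (Theorem 5).

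## 2 Related Work

The closest work is Yao et al. (2024), whose model and objectives we keep. The use of exposure as an incentive goes back at least to Ghosh and McAfee (2011). Among recent papers, Golrezaei et al. (2026) find optimal rank-based policies for identical creators. Chen et al. (2026) derive the revenue-optimal allocation of attention for a continuum of creators with a known type distribution. Ohayon et al. (2026) give each creator a provisional share, scale it by her quality, and fill the remainder with other content. These papers optimize equilibrium objectives. We also bound the satisfaction lost away from equilibrium, which limits how many threats can be carried out at once.

Our construction borrows several ideas. Setting an agent's standard from the performance of others is yardstick competition (Shleifer, 1985). Penalizing a few poor performers appears in Nalebuff and Stiglitz (1983), and prior-free pricing through scarcity appears in Roughgarden et al. (2012). Excluding the recipient of a transfer from its computation is due to Faltings (2005). It is also known that ordered incentives can unravel noncompliance (Winter, 2004), and that a small enforcement capacity can deter many agents (Kleiman and Kilmer, 2009; Sychrovský et al., 2023; Kapon et al., 2024). Our rule needs neither a priority order nor the scale of costs, and we prove matching limits on what it and other rules can do.

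Monotonicity (Rosen, 1965) and contraction of best responses (Moulin, 1984) are the two classical routes to a unique equilibrium. Our deduction of learning from contraction follows Moulin (1984) and Milgrom and Roberts (1990). To our knowledge, it is new that the two routes allow exponentially different gains in incentives, $\log N$ against $N$. The upper bound integrates by parts against a prior, as in the van Trees inequality (Gill and Levit, 1995) and in fingerprinting arguments (Dwork et al., 2015).

## 3 Content Creation under a General Recommender

We use the $C^4$ model with an arbitrary allocation rule.

1. **Creators and users.** There are $n\ge2$ creators and $m$ users, with relevance scores $w_{ij}\in[0,1]$. Creator $i$ chooses a volume $x_i\ge0$, and is *active* if $x_i>0$. Throughout, her cost $c_i$ is convex, continuously differentiable and strictly increasing, with $c_i(0)=0$. *Unit costs* means $c_i(x)=x$ for all $i$.

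2. **Recommender.** A matching $P$ shows creator $i$ to user $j$ with probability $P_{ij}$, where $\sum_iP_{ij}=1$. A recommender is a map $x\mapsto P(x)$. All traffic is allocated, and an inactive creator may still be shown through her existing content. The softmax rule of Yao et al. is $\mathrm{PPM}(\beta)$, given by $P_{ij}\propto x_ie^{\beta_jw_{ij}}$.

3. **Utilities and objectives.** Creator $i$ receives traffic $T_i=\sum_jP_{ij}$ and has utility $u_i(x)=T_i(x)-c_i(x_i)$. Satisfaction is $U=\sum_{i,j}w_{ij}P_{ij}$ and volume is $V=\sum_ix_i$. The *loss* of a matching is $\sum_j\max_iw_{ij}-U$.

**Definition 1.** For $0<R\le m$, a recommender is *$R$-safe* if its loss is at most $R$ at every profile $x$.

Safety is the natural guarantee for a platform that is unsure of the costs. If each $T_i$ is concave and strictly increasing in $x_i$, then every positive profile is a PNE for some linear costs. A guarantee at equilibrium for all costs is then a guarantee at all positive profiles.

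For each user $j$, fix a favorite $f(j)$ and a runner-up $s(j)\ne f(j)$, and let $\Delta_j=w_{f(j)j}-w_{s(j)j}\ge0$ be her *gap*. Creator $i$ has audience $J_i=\{j:f(j)=i\}$, of size $A_i$. For a set $J$ of users, define

$$\kappa(J)=\max\Big\{\sum_{j\in J}\alpha_j:\ \sum_{j\in J}\alpha_j\Delta_j\le R,\ \ \alpha\in[0,1]^J\Big\}.\tag{1}$$

Put $\kappa_i=\kappa(J_i)$, $\kappa=\kappa([m])$ and $N=\sum_i\kappa_i/\kappa$. Then $\kappa\ge R$ and $1\le N\le m/\kappa$. If all gaps are at least $\Delta>0$, then $\kappa\le R/\Delta$.

**Definition 2.** A game is *smooth* if payoffs and the own derivatives $\partial_iu_i$ are continuous. It is *monotone* if

$$\sum_i\big(\partial_iu_i(x)-\partial_iu_i(x')\big)(x_i-x_i')\le0\quad\text{for all }x,x'.$$

For $\gamma\in[0,1)$, it is *$\gamma$-contractive* if each $u_i$ is concave in $x_i$ with a unique maximizer $B_i(x)>0$, and

$$d(B(x),B(x'))\le\gamma\,d(x,x'),\qquad\text{where } d(x,x')=\max_i|\ln(x_i/x_i')|.$$

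All three conditions refer only to positive volumes of the creators active at the PNE under discussion, with the others held at zero.

Monotonicity here is the weak form of Rosen's condition with equal weights. Equal weights are the ones that Yao et al. use for $\mathrm{PPM}(\beta)$.

**Research questions.** How much volume can an $R$-safe recommender elicit? How does the answer depend on the kind of stability required of the game?

## 4 The Yardstick Recommender and Its PNEs

The yardstick recommender shows each user her favorite or her runner-up. It diverts a creator's audience when her volume falls short of a threshold set by the other creators.

Its parameters are a vector $\alpha\in[0,1]^m$, targets $q_i$, and numbers $\delta,r\in(0,1)$. Creator $i$ has *stake* $a_i=\sum_{j\in J_i}\alpha_j$. Let $I=\{i:a_i>0\}$, assumed nonempty. For $i\in I$ we take $q_i>0$ and put

$$Q=\sum_{i\in I}q_i,\qquad z_i=\frac{x_i}{q_i},\qquad \omega_i=\max\Big\{\frac1R\sum_{j\in J_i}\alpha_j\Delta_j,\ \frac{q_i}{\delta Q}\Big\}.$$

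The parameters are *admissible* if every weight $\omega_i$ is at most $1/4$. Let $\Omega=\sum_{i\in I}\omega_i\ge1/\delta$ and $K=4\Omega$. Define the penalty

$$\ell(y)=\begin{cases}1-\dfrac{K}{K+r}\,y^r,&0\le y\le1,\\[2mm]\dfrac{r}{K+r}\,y^{-K},&y\ge1.\end{cases}$$

**Definition 3.** For each user $j$ with $\alpha_j>0$, the *yardstick recommender* computes

$$\tau_j=\inf\Big\{t>0:\sum_{k\in I\setminus\{f(j),s(j)\}}\omega_k\,\ell(z_k/t)\ge\frac12\Big\}.$$

It shows $s(j)$ with probability $\alpha_j\,\ell(z_{f(j)}/\tau_j)$, and $f(j)$ otherwise. If $\tau_j=0$, read $\ell(z/0)$ as $0$ for $z>0$ and as $1/\Omega$ for $z=0$. Users with $\alpha_j=0$ see their favorite.

Rescaling all volumes, or all targets, leaves the matching unchanged. The platform therefore need not know the overall level of productivity.

**Theorem 1.** *For admissible parameters and any convex costs, the following hold.*

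1. *The yardstick recommender is $R$-safe.*
2. *A PNE exists, and in every PNE the active creators are exactly those in $I$.*
3. *If $r\le K/(2K+1)$, the game is $K/(K+1)$-contractive and its PNE $x^*$ is unique. On any compact box in $(0,\infty)^I$ containing $x^*$, only $x^*$ survives iterated strict dominance. Projected gradient ascent on such a box converges to $x^*$ for all positive step sizes with $\eta_t\to0$ and $\sum_t\eta_t=\infty$.*

Part 3 retains uniqueness and convergence of gradient play, the two properties for which Yao et al. use monotonicity. The next theorem bounds the volume.

**Theorem 2.** *Take admissible parameters and $\theta>0$. Suppose that $c_i(\theta q_i)\le a_i$ for all $i\in I$ outside a set of total weight at most $1/4$. Then every PNE satisfies*

$$V\ \ge\ \frac r{1+r}\,(1-\delta)^{1+1/r}\,\theta Q.$$

*If the costs are linear, the factor $r/(1+r)$ improves to $r$.*

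The recommender is not told $\theta$. It competes with the largest multiple of the targets that almost all creators could afford out of their stakes. Using audience sizes as targets removes all dependence on costs.

**Corollary 1.** *Let $0<\varepsilon\le1/2$, and suppose $A_i\le\varepsilon m/4$ for all $i$. Take $R=\varepsilon m$, $\alpha\equiv1$, $q_i=A_i$ and $\delta=\varepsilon$. Suppose that the creators with $c_i(\theta A_i)>A_i$ have total audience at most $\varepsilon m/4$.*

1. *With $r=4/(8+\varepsilon)$, the game is contractive and its unique PNE has $V\ge\frac13(1-\varepsilon)^4\theta m$. For linear costs, $\frac13$ improves to $\frac12$.*
2. *With $r=1-\varepsilon$ and linear costs, every PNE has $V\ge(1-\varepsilon)^4\theta m$.*

Suppose that $c_i(x)=x/v$ for a common unknown $v$, so that we may take $\theta=v$. No recommender has a PNE with $V>vm$, because each creator can secure nonnegative utility. Part 2 thus approaches the maximum of $U$ and the maximum of $V$ at the same time.

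The reason is that a proportional rule pays for effort with traffic that it actually diverts, whereas the yardstick pays with traffic that it threatens to diverge from favorites. Little of this threat is carried out, so one budget supports many threats. If many creators reduce production together, the threshold falls and users remain protected.

## 5 The Trade-Off in Monotone Games

Monotonicity rules out this last feature. When creators cut production together, their marginal utilities cannot fall on average. We show that this forces the platform to carry out its threats.

Let $\mathcal V(B)=\max\{\sum_iy_i:\ y\ge0,\ \sum_ic_i(y_i)\le B\}$ be the volume that $B$ units of traffic could buy at cost. For unit costs, $\mathcal V(B)=B$.

**Theorem 3.** *Fix any relevance matrix and convex costs. Let $x^*$ be a PNE of a recommender, and let $\mathcal B=\prod_i[x_i^*/2,\,x_i^*]$.*

1. *If the recommender is $\mathrm{PPM}(\beta)$ and its loss at $x^*$ is at most $R$, then $V(x^*)\le2\,\mathcal V(\kappa)$.*
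2. *If the game is smooth and monotone, and the loss is at most $R$ on $\mathcal B$, then*
$$V(x^*)\le4e\,(2+\ln N)\,\mathcal V(\kappa).$$
3. *If the game is $\gamma$-contractive and the loss is at most $R$ on $\mathcal B$, then $V(x^*)\le12\,\mathcal V(\kappa)/(1-\gamma)$.*

Part 2 allows the recommender to know the costs, to treat creators unequally and to coordinate across users. It only requires satisfaction to survive when creators cut their volumes by up to half. Softmax has this property with twice its equilibrium loss, since no matching probability more than doubles on $\mathcal B$. The proof uses monotonicity only through the inequality

$$\sum_{i\text{ active}}\partial_iu_i(x)\,(x_i-x_i^*)\le0\qquad(x\in\mathcal B).\tag{2}$$

It therefore also covers globally variationally stable equilibria in the sense of Mertikopoulos and Zhou (2019).

Part 3 shows what the yardstick gives up in return. To multiply the volume by a large factor, best responses must have a contraction rate close to one. Both bounds are tight.

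**Theorem 4.** *Assume unit costs, and that all gaps are at least $\Delta>0$.*

1. *Some $R$-safe recommender induces a smooth monotone game whose unique PNE has $V\ge\frac{\Delta^2}{8}\,\kappa\ln(1+N)$.*
2. *For every $\gamma\in[0,1)$, some $R$-safe recommender induces a $\gamma$-contractive game whose unique PNE has $V\ge\frac{\Delta}{384}\,\kappa\min\{N,1/(1-\gamma)\}$.*

These two recommenders may use the cost level. In the setting of Corollary 1 with unit costs and fixed $\Delta$, we have $\kappa=\Theta(\varepsilon m)$ and $N=\Theta(1/\varepsilon)$. Softmax then obtains volume $O(\varepsilon m)$, the best monotone recommender obtains $\Theta(\varepsilon m\log(1/\varepsilon))$, and the yardstick obtains $\Theta(m)$.

One might hope for a volume guarantee against arbitrary no-regret learners, that is, at every coarse correlated equilibrium. Symmetric recommenders cannot escape the trade-off in that sense.

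**Proposition 1.** *Suppose that creators have equal audiences and a common cost, and choose volumes from a common finite set containing $0$. Take an $R$-safe recommender under which permuting the volumes permutes the traffic. Then some coarse correlated equilibrium has expected total cost at most $4\kappa$.*

## 6 The Optimal Trade-Off over All Safe Recommenders

We now drop all assumptions on audiences and gaps. As in the optimization problem of Yao et al., the platform knows the costs. Let $h_i(P)=\sum_{j\notin J_i}P_{ij}$ be the traffic that $i$ receives from outside her audience, and define

$$V^\circ(R)=\max\Big\{\sum_ic_i^{-1}\big(\kappa_i+h_i(P)\big):\ P\text{ is a matching with loss at most }R\Big\}.\tag{3}$$

This maximizes a concave function over a polytope, with no equilibrium constraint.

**Theorem 5.** *For every relevance matrix, all convex costs and every $0<R\le m$, each PNE of each $R$-safe recommender has $V\le V^\circ(R)$. Conversely, an explicit $R$-safe recommender induces a contractive game whose unique PNE has $V\ge V^\circ(R)/68$.*

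For unit costs, $V^\circ(R)=(N+1)\kappa$. Together with Theorems 3 and 4, this gives the table in the introduction.

**Example.** Take $n\ge8$ equal audiences and unit costs. Each user has relevance $1$ for her favorite and $0$ for everyone else. Consider the objective $W=U+V/2$ used in the experiments of Yao et al. At a PNE of $\mathrm{PPM}(\beta)$, let $p_j$ be the probability that user $j$ sees her favorite. Inequality (7) below gives

$$W\le\sum_j\Big(p_j+\frac{1-p_j^2}{2}\Big)\le m.$$

So no choice of temperatures improves on pure exploitation. With $\varepsilon=4/n$, the two rules of Corollary 1 give $W\ge(5/4-O(1/n))m$ and $W\ge(3/2-O(1/n))m$. No recommender exceeds $3m/2$.

## 7 Conclusion

When satisfaction must be protected at every profile, the severity of the trade-off depends on how often the loss budget can be reused. For unit costs and clear favorites, a monotone recommender can reuse it about $\log N$ times, and a yardstick recommender about $N$ times. On platforms with many small audiences, the conflict found under softmax can therefore be largely removed while keeping a unique, learnable equilibrium.

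These results have limits. When costs are unknown and very unequal, the guarantee of Theorem 2 is governed by the less productive creators. We prove uniqueness only for $r\le K/(2K+1)$, which costs a factor of about two in volume for linear costs. The yardstick also rewards coordinated slowdowns with lower thresholds, and we do not model collusion. As in the original model, topics and quality are fixed.

## Appendix A. Omitted Proofs

### A.1 Two lemmas

**Lemma 1.** *Every matching with loss at most $R$ satisfies:*

1. *$T_i\ge A_i-\kappa_i$ for all $i$;*
2. *$\sum_j(1-P_{f(j)j})\le\kappa$;*
3. *$\sum_i(T_i-A_i)\zeta_i\le\kappa\,(\max_i\zeta_i-\min_i\zeta_i)$ for every $\zeta\in\mathbb R^n$.*

*Proof.* The numbers $\alpha_j=1-P_{f(j)j}$ satisfy $\sum_j\alpha_j\Delta_j\le R$, so they are feasible in (1) for every $J$. Also $A_i-T_i\le\sum_{j\in J_i}\alpha_j$. This gives parts 1 and 2, and $\sum_i(A_i-T_i)_+\le\kappa$. Since $\sum_i(T_i-A_i)=0$, the positive and negative parts of $T-A$ have the same total, which is at most $\kappa$. Part 3 follows. ∎

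**Lemma 2.** *Let $\sigma>0$ and $q=c_i^{-1}(\sigma)$. If $T_i$ equals $-\sigma e^{-4x_i/q}$ plus a term independent of $x_i$, then $i$ has a strictly dominant volume, and it is at least $q/4$.*

*Proof.* The function $-\sigma e^{-4x/q}-c_i(x)$ is strictly concave and tends to $-\infty$, so it has a unique maximizer. For $x\le q/4$, convexity gives $c_i'(x)\le\sigma/(q-x)\le4\sigma/(3q)$. The marginal traffic there is at least $4\sigma/(eq)$, which is larger. ∎

A creator whose traffic is independent of her own volume has the strictly dominant volume $0$. We use this without further comment.

### A.2 Proof of Theorem 1

Put $b=rK/(K+r)$. The penalty $\ell$ decreases from $1$ to $0$ and is convex and continuously differentiable on $(0,\infty)$, with

$$-\ell'(y)=b\min\{y^{r-1},y^{-K-1}\},\qquad \ell(y)\ge1-y^r,\qquad \Omega\,\ell(1)<\tfrac14.\tag{4}$$

Let $\Lambda(t)=\sum_{i\in I}\omega_i\ell(z_i/t)$.

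**Safety.** Let $Z$ be the total weight of the creators in $I$ with zero volume. Suppose first that $Z<1$. Then $\Lambda$ increases continuously and strictly from $Z$ to $\Omega>1$, so $\Lambda(\tau^+)=1$ for a unique $\tau^+>0$. Removing two creators lowers $\Lambda$ by at most $1/2$, so $\tau_j\le\tau^+$ for every $j$. The loss is therefore at most

$$\sum_{i\in I}\sum_{j\in J_i}\alpha_j\Delta_j\,\ell(z_i/\tau^+)\le R\,\Lambda(\tau^+)=R.$$

If $Z\ge1$, all thresholds are zero, and the loss is at most $R\sum_i\omega_i/\Omega=R$.

**Best responses.** The threshold $\tau_j$ depends on neither $x_{f(j)}$ nor $x_{s(j)}$. Hence

$$T_i(x)=-\sum_{j\in J_i}\alpha_j\ell(z_i/\tau_j)+(\text{a term independent of }x_i).$$

Creators outside $I$ thus choose zero. For $i\in I$, moving from zero to a small $x_i$ gains at least a positive multiple of $x_i^r$, whether or not her thresholds vanish, and costs $O(x_i)$. So zero is never a best response.

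From now on $x\in(0,\infty)^I$. Define $\tau^->0$ by $\Lambda(\tau^-)=1/2$, so that $\tau^-\le\tau_j\le\tau^+$. The marginal traffic is

$$F_i(x):=\partial_iT_i(x)=\frac b{q_i}\sum_{j\in J_i}\alpha_j\min\big\{z_i^{r-1}\tau_j^{-r},\ z_i^{-K-1}\tau_j^{K}\big\}.\tag{5}$$

It decreases strictly from $\infty$ to $0$ in $x_i$. Therefore $u_i$ is strictly concave in $x_i$, and $B_i(x)$ is the unique solution of $F_i=c_i'$. We record that

$$z_i\le\tau^-\quad\Longrightarrow\quad F_i(x)\ge\frac{ba_i}{q_i}\,z_i^{r-1}(\tau^+)^{-r}\ge\frac{ba_i}{q_i\tau^+}.\tag{6}$$

Each of $\tau_j$ and $\tau^+$ is nondecreasing and homogeneous of degree one in $x$. Its logarithm is therefore $1$-Lipschitz for $d$. In particular, the game is smooth.

**Existence.** Choose $H$ with $c_i(H)>a_i$ for all $i\in I$. All best responses lie below $H$. A game with compact interval strategy sets and continuous payoffs that are concave in own strategy has a PNE (Rosen, 1965). So the game restricted to $[\eta,H]^I$, with $0<\eta<H$, has a PNE $x$. It satisfies $x_i=\max\{\eta,B_i(x)\}$, and hence $F_i(x)\le c_i'(H)$.

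Let $i$ minimize $z_i$. Then $z_i<\tau^-$, since otherwise $\Lambda(\tau^-)\le\Omega\ell(1)<1/4$. Moreover, $\tau^+$ is at most its value at $(H,\dots,H)$. The first inequality in (6) now bounds $\min_iz_i$ below by a positive number independent of $\eta$. For small $\eta$ no constraint binds, and $x$ is a PNE of the full game.

**Contraction.** Let $\gamma=K/(K+1)$. The assumption on $r$ says that $r/(1-r)\le\gamma$. Let $D=d(x,x')$, and suppose that $B_i(x')=e^tB_i(x)$ with $t>\gamma D$. Compare (5) at $(B_i(x),x_{-i})$ and at $(B_i(x'),x'_{-i})$. The two expressions in each minimum are multiplied by at most

$$e^{rD-(1-r)t}<1\qquad\text{and}\qquad e^{KD-(K+1)t}<1.$$

So the marginal traffic falls strictly while the marginal cost does not fall. This contradicts the two first-order conditions. Exchanging $x$ and $x'$ gives $d(B(x),B(x'))\le\gamma D$. A contraction has at most one fixed point, so the PNE is unique.

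**Dominance.** Suppose that all surviving profiles are within distance $D$ of $x^*$. Then all best responses of $i$ lie in $[e^{-\gamma D}x_i^*,e^{\gamma D}x_i^*]$. By strict concavity, any volume outside this interval is strictly dominated by the nearer endpoint. Iterating leaves only $x^*$.

**Gradient ascent.** Let $x_i^{t+1}=\mathrm{Proj}(x_i^t+\eta_t\partial_iu_i(x^t))$. Suppose that $D_0=\limsup_td(x^t,x^*)>0$, and choose $D_1>D_0>D_2>\gamma D_1$. Eventually $d(x^t,x^*)\le D_1$.

Consider the compact set of profiles in the box with $d(x,x^*)\le D_1$ and $x_i\ge e^{D_2}x_i^*$. There $x_i>B_i(x)$, so $\partial_iu_i$ is negative and bounded away from zero. Since $\sum_t\eta_t=\infty$, the coordinate $x_i^t$ drops below $e^{D_2}x_i^*$ in finite time whenever it is above that level. Afterwards it can exceed the level by at most one step, and step lengths tend to zero. The same argument applies from below. Hence $D_0\le D_2$, a contradiction. ∎

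### A.3 Proofs of Theorem 2 and Corollary 1

Fix a PNE, and call $i\in I$ *able* if $c_i(\theta q_i)\le a_i$. If every able creator had $z_i\ge\tau^-$, then (4) would give $\Lambda(\tau^-)\le\frac14+\Omega\ell(1)<\frac12$, which is false. So some able creator $i$ has $z_i<\tau^-$. By (6) and her first-order condition,

$$c_i'(x_i)\ge\frac{ba_i}{q_i\tau^+}.$$

If $\tau^+<\theta$, then convexity and $x_i\le q_i\tau^+$ give

$$a_i\ge c_i(\theta q_i)\ge c_i'(x_i)(\theta q_i-x_i)\ge\frac{ba_i}{\tau^+}(\theta-\tau^+).$$

In all cases, therefore, $\tau^+\ge\theta b/(1+b)$. For linear costs we have $c_i'\le a_i/(\theta q_i)$, so $\tau^+\ge b\theta$. Since $K\ge4/\delta$, we also have $r(1-\delta)\le b\le r$.

Next, $q_i\le\delta Q\omega_i$. By (4) and Jensen's inequality,

$$1-\Big(\frac V{Q\tau^+}\Big)^r\le\ell\Big(\frac V{Q\tau^+}\Big)\le\sum_{i\in I}\frac{q_i}Q\,\ell(z_i/\tau^+)\le\delta\,\Lambda(\tau^+)=\delta.$$

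Thus $V\ge(1-\delta)^{1/r}Q\tau^+$, which proves Theorem 2.

In Corollary 1, $\omega_i=A_i/(\varepsilon m)\le1/4$, $Q=m$ and $K=4/\varepsilon$. In part 1, $r=K/(2K+1)$ and $1+1/r\le13/4$. Furthermore, $r/(1+r)\ge\frac13(1-\varepsilon)^{1/12}$ and $r\ge\frac12(1-\varepsilon)^{1/8}$. In part 2, $r=1-\varepsilon$ and $1+1/r\le3$. Substituting into Theorem 2 gives the stated bounds. ∎

### A.4 Proof of Theorem 3

The function $\mathcal V$ is concave and vanishes at zero, so $\mathcal V(tB)\le t\,\mathcal V(B)$ for $t\ge1$.

**Part 1.** The first-order conditions give $x_i^*c_i'(x_i^*)=\sum_jP_{ij}(1-P_{ij})$. By convexity and Lemma 1,

$$\sum_ic_i(x_i^*)\le\sum_j\Big(1-\sum_iP_{ij}^2\Big)\le\sum_j\big(1-P_{f(j)j}^2\big)\le2\kappa.\tag{7}$$

**Part 2.** Active creators have $\partial_iu_i(x^*)=0$, so monotonicity implies (2). We test (2) at a random profile.

Put $p=1+\ln N$. Let $\varphi$ be the probability density on $[0,1]$ proportional to $\min\{1,(ey)^{-p}\}$. It is constant on $[0,1/e]$, and the normalizing integral is at least $1/e$. If $Y$ has density $\varphi$, then

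$$\mathbb E\,Y\ge\frac1{2e},\qquad\varphi(1)\le e^{1-p}=\frac1N,\qquad\zeta(y):=\frac{(y\varphi(y))'}{\varphi(y)}\in\{1,\,1-p\}\ \text{ a.e.}\tag{8}$$

For the active creators, draw independent copies $Y_i$ of $Y$ and set $X_i=(1-Y_i/2)x_i^*$. The other creators stay at zero, so $X\in\mathcal B$. All sums below run over active creators. Write $g_i=T_i(X)-A_i$, so that $\partial g_i/\partial Y_i=-\frac12x_i^*\,\partial_iT_i(X)$.

By convexity, $\frac12x_i^*c_i'(X_i)\ge c_i(x_i^*/2)$. Hence (2) gives

$$\sum_iY_i\,c_i(x_i^*/2)\le-\sum_iY_i\frac{\partial g_i}{\partial Y_i}.\tag{9}$$

Fix $Y_{-i}$ and integrate by parts in $Y_i$:

$$-\int_0^1g_i'(y)\,y\varphi(y)\,dy=-g_i(1)\varphi(1)+\int_0^1g_i(y)\zeta(y)\varphi(y)\,dy.$$

By Lemma 1(1), $-g_i(1)\le\kappa_i$. Now apply Lemma 1(3), with $\zeta_i=\zeta(Y_i)$ for active creators and $\zeta_i=0\in[1-p,1]$ for the others. It gives $\sum_ig_i\zeta(Y_i)\le p\kappa$ almost surely. Taking expectations in (9) and using (8), we obtain

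$$\frac1{2e}\sum_ic_i(x_i^*/2)\le\frac1N\sum_i\kappa_i+p\kappa\le(2+\ln N)\kappa.$$

Thus $V(x^*)/2\le\mathcal V\big(2e(2+\ln N)\kappa\big)$, which proves part 2.

**Part 3.** For the active creators, draw independent uniform signs $\xi_i$. Let $X_i=2^{-\gamma}x_i^*$ if $\xi_i=1$, and $X_i=x_i^*/2$ otherwise. Then $X\in\mathcal B$ and $d(X,x^*)\le\ln2$, so $B_i(X)\ge2^{-\gamma}x_i^*$. By concavity, creator $i$ weakly prefers the higher of her two volumes. Therefore

$$\mathbb E\big[\xi_i(T_i(X)-A_i)\big]\ge\tfrac12\big[c_i(2^{-\gamma}x_i^*)-c_i(x_i^*/2)\big]\ge\tfrac12(2^{1-\gamma}-1)\,c_i(x_i^*/2).$$

By Lemma 1(3), the left sides sum to at most $2\kappa$. Since $2^{1-\gamma}-1\ge(1-\gamma)\ln2$, we get $\sum_ic_i(x_i^*/2)\le6\kappa/(1-\gamma)$, as required. ∎

### A.5 Proof of Theorem 4

**Part 1.** Let $a_i=\min\{A_i,R\}$, $N_0=\sum_ia_i/R\ge1$ and $\mu=1/(4+4N_0)$. Since $\kappa_i\le a_i/\Delta$ and $\kappa\ge R$, we have $N_0\ge\Delta N$.

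For $a_i>0$, put $z_i=x_i/(\mu a_i)$ and $y_i=(a_i/R)e^{-z_i}\le1$. For $a_i=0$, put $y_i=0$. Let $S=\sum_iy_i$ and $S_k=S-y_k$. The recommender draws a creator $k$ uniformly at random. For each $i\ne k$, it diverts to $k$ the amount

$$L_{ik}=R\ln\frac{1+S_k}{1+S_k-y_i}\le\frac{Ry_i}{1+S_k-y_i}$$

of traffic from the audience of $i$. The last denominator is at least $\max\{1,S_k\}$. So $L_{ik}\le A_i$ and $\sum_{i\ne k}L_{ik}\le R$, and the rule is feasible and $R$-safe.

The amount $L_{ik}$ is independent of $x_k$, and $S_k-y_i$ is independent of $x_i$. Hence

$$\partial_iT_i=\partial_i\Psi,\qquad\text{where }\Psi=-\frac Rn\sum_k\ln(1+S_k).$$

Each $\ln(1+S_k)$ is strictly convex in the variables $x_i$ with $i\ne k$ and $a_i>0$. As $n\ge2$, the function $\Psi$ is strictly concave in the variables with $a_i>0$, and it does not depend on the others. The game is thus smooth and monotone. Its only PNE is the unique maximizer of $\Psi-\sum_ix_i$.

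At this PNE, every $i$ with $a_i>0$ satisfies

$$1\ge\partial_i\Psi=\frac1n\sum_{k\ne i}\frac{e^{-z_i}}{\mu(1+S_k)}\ge\frac{e^{-z_i}}{2\mu(1+S)}.$$

Multiplying by $a_i/R$ and summing gives $S\le2\mu N_0(1+S)\le(1+S)/2$, so $S\le1$. It follows that $e^{-z_i}\le4\mu$, that is, $z_i\ge\ln(1+N_0)$. Consequently

$$V=\mu\sum_ia_iz_i\ge\frac R8\ln(1+N_0)\ge\frac{\Delta\kappa}8\ln(1+\Delta N)\ge\frac{\Delta^2}8\,\kappa\ln(1+N).$$

**Part 2.** Let $t=\min\{N,1/(1-\gamma)\}$.

Suppose first that $t<16/\Delta$. Let $\alpha$ attain $\kappa$ in (1), and put $a_i=\sum_{j\in J_i}\alpha_j$. Show each user $j\in J_i$ with $\alpha_j>0$ her runner-up with probability $\alpha_je^{-4x_i/a_i}$, and otherwise show favorites. This rule is $R$-safe. By Lemma 2 it is $0$-contractive and gives $V\ge\kappa/4\ge\Delta t\kappa/64$.

Now suppose that $t\ge16/\Delta$. Let $\alpha^*$ attain $\kappa_i$ on each $J_i$. Use the yardstick with

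$$\alpha=\frac{tR}{8N\kappa}\,\alpha^*\le\frac{\alpha^*}8,\qquad q_i=a_i,\qquad Q=\frac{tR}8,\qquad\delta=\frac\kappa Q\le\frac12,\qquad r=\frac13.$$

Both terms defining $\omega_i$ are at most $1/8$, so the parameters are admissible. Both are also at most $a_i/R$, so $K\le4Q/R=t/2$. Since $K\ge4$, Theorem 1(3) applies, with contraction rate $K/(K+1)\le1-1/t\le\gamma$. Theorem 2 with $\theta=1$ gives $V\ge Q/48=tR/384\ge\Delta t\kappa/384$. ∎

### A.6 Proof of Proposition 1

Let $c$ be the common cost. Let $\mathcal D$ be the set of exchangeable distributions on profiles with expected total cost at most $4\kappa$. This set is nonempty, convex and compact. The gain of creator 1 from switching to an independent mixed strategy $\nu$ is bilinear in $\nu$ and the distribution. By symmetry and the minimax theorem, it suffices to find, for each $\nu$, a member of $\mathcal D$ against which $\nu$ gains nothing.

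Let $C=n\,\mathbb E_\nu c$. If $C\le4\kappa$, take $\nu^{\otimes n}$. Otherwise choose $p\in(0,1/2)$ with $p(1-p)C=\kappa$. Let each creator independently follow $\nu$ with probability $p$, recorded as $\xi_i=1$, and produce zero otherwise, recorded as $\xi_i=0$. The expected total cost is $pC\le2\kappa$.

Let $\Gamma$ be the difference in a creator's expected traffic between following $\nu$ and producing zero. Lemma 1(3) gives

$$np(1-p)\,\Gamma=\mathbb E\sum_i(T_i-A_i)(\xi_i-p)\le\kappa.$$

Hence $\Gamma\le C/n$. The gain from always following $\nu$ is $(1-p)(\Gamma-C/n)\le0$. ∎

### A.7 Proof of Theorem 5

**Upper bound.** At a PNE $x$, no creator gains by switching to zero. By safety and Lemma 1(1),

$$c_i(x_i)\le T_i(x)-T_i(0,x_{-i})\le A_i+h_i(P(x))-(A_i-\kappa_i).$$

Applying $c_i^{-1}$ and summing gives $V\le V^\circ(R)$.

**Lower bound.** Let $P$ attain (3), and write $h_i=h_i(P)$. Each $c_i^{-1}$ is concave and vanishes at zero, so it is subadditive. Thus $V^\circ(R)\le V_1+V_2$, where

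$$V_1=\sum_ic_i^{-1}(\kappa_i),\qquad V_2=\sum_ic_i^{-1}(h_i).$$

We first obtain $V_2/4$. Show user $j$ each creator $i\ne f(j)$ having $h_i>0$ with probability $P_{ij}\big(1-e^{-4x_i/c_i^{-1}(h_i)}\big)$, and show $f(j)$ otherwise. The loss is at most that of $P$. By Lemma 2, the game is $0$-contractive and $V\ge V_2/4$.

We next obtain $V_1/64$. Let $q_i=c_i^{-1}(\kappa_i)$, and let $\alpha^*$ attain $\kappa_i$ on each $J_i$.

- If some $q_i$ exceeds $V_1/16$, show each $j\in J_i$ her runner-up with probability $\alpha_j^*e^{-4x_i/q_i}$, and otherwise show favorites. This rule is $R$-safe. By Lemma 2 it is $0$-contractive, and $V\ge q_i/4\ge V_1/64$.
- Otherwise, use the yardstick with $\alpha=\alpha^*/4$, these targets, $\delta=1/4$ and $r=1/3$. The parameters are admissible, and Theorem 1(3) applies. Since $c_i(q_i/4)\le\kappa_i/4=a_i$, Theorem 2 with $\theta=1/4$ gives $V\ge\frac1{16}(3/4)^4V_1\ge V_1/64$.

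The better of the two recommenders has $V\ge\max\{V_1/64,\,V_2/4\}\ge V^\circ(R)/68$. ∎
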